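# Energy Trading between Microgrids under a Flat Tariff: The Worst-Case Price of Withholding Is One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Microgrids (MGs) can lower their bills by sharing renewable generation and batteries, but an auctioneer observes neither. We ask how much of the gain from trade a real-time market can secure if it uses no statistics and must be individually rational and budget balanced on every input. The macrogrid price is constant. Batteries are lossless, have no rate limits, and have private, time-varying capacities. If no MG may profit from withholding, then no deterministic mechanism secures any positive fraction of the gain over eight or more slots. For lotteries over such mechanisms, the best worst-case fraction tends to exactly one half as the horizon grows, for every number $n\ge2$ of MGs. One coin flip attains one half, and it tolerates arbitrary lies about batteries as long as shortages and surpluses are not fabricated. We then allow fabrication, assuming that each MG's net generation and capacity lie in public intervals of width $R$. A deterministic mechanism is then truthful, individually rational and exactly efficient, with a total subsidy of at most $6R$ per slot regardless of $n$. A subsidy of order $R$ per slot is necessary in the worst case.

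## I. Introduction

Renewable generation rarely matches demand. An MG can close the gap across time with a battery, or across space by trading with its neighbors. Doing both is cheapest, but it requires each selfish MG to put its battery at the service of the others.

Qiao et al. [1] combine Lyapunov control with a double auction for this purpose. They seek a market that needs no statistics and is efficient, individually rational, budget balanced and truthful. Their truthfulness claim concerns the bid in a single slot. A battery links the slots, however, so an MG can conceal energy or free space today in order to change what it is offered tomorrow. This paper asks which of the four properties survive when an MG can manipulate its whole sequence of reports.

We work with a constant macrogrid price and ideal batteries. An informed planner can then reach the offline optimum in real time, so every loss is caused by incentives. Our contributions are as follows.

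- We give a one-coin mechanism that saves at least half of the optimal gain in expectation on every input. It is individually rational, exactly budget balanced, and immune to every misreport that does not fabricate a shortage or surplus (Theorem 1).
- We prove that one half is optimal over long horizons, even if MGs can only withhold, and that deterministic mechanisms secure nothing (Theorem 2). This is the main result. It uses time-varying capacities and requires the incentive and budget properties for each outcome of the lottery.
- For two MGs that may misreport arbitrarily, one half is again the exact long-horizon answer when the benchmark uses only one battery (Theorem 3).
- For any number of MGs whose data lie in public intervals of width $R$, the worst-case subsidy needed for exact efficiency, full truthfulness and individual rationality is $\Theta(R)$ per slot (Theorem 4).

One case is not settled. With fabrication allowed and no subsidy, we prove the upper bound of one half for the full gain, but no positive lower bound.

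Section II reviews earlier work and Section III gives the model. Section IV contains the mechanisms and proofs, Section V works through two small examples, and Section VI concludes.

## II. Related Works

Cooperative storage sharing is studied in [2]. Deulkar and Nair [3] characterize mutually beneficial sharing between two batteries and observe that it needs binding agreements. Community pricing in [4] aligns members' responses to prices with social welfare. Auctions built on Lyapunov control are usually truthful only for myopic bidders, a restriction made explicit in [5]. Vickrey–Clarke–Groves (VCG) payments are applied to shared storage in [6], and their deficit motivates the indirect mechanism of [7]. The closest model is that of Eschenbaum and Greber [8], which has constant grid prices and private battery states. They show that prosumers withhold under particular pricing rules. Our bounds cover all real-time mechanisms in our model.

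The Myerson–Satterthwaite theorem [9] and McAfee's double auction [10] concern private values. Here the value of energy is public and only quantities are private, so without batteries there is no loss. Withholding goes back to Postlewaite [11]. Ashlagi et al. [12] study it in kidney exchange, building on an example of Roth, Sönmez and Ünver in which two agents can each secure the same gain. Our lower bound shares that idea. Their model is offline and has no money, and it admits a deterministic factor of two for two agents.

Flipping a coin between two one-sided rules resembles the random-offerer mechanism [13]. Computing an agent's terms from the other agents' reports is the VCG principle [14]. Lemma 1 is the classical minimality of two-sided reflection [15].

## III. System Model and Auction Framework

### A. System Model

*1) Energy Generation and Purchase.* There are $n\ge2$ MGs and slots $t=1,\dots,T$. MG $i$ has net generation $\xi_i(t)\in\mathbb R$, which is harvest minus load. Anyone may buy from the macrogrid at price 1 and discard energy for free. We write $\Delta f(t)=f(t)-f(t-1)$ and $z^\pm=\max\{\pm z,0\}$.

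*2) Energy Storage.* MG $i$ has usable capacity $B_i(t)\ge0$, with $B_i(0)=B_i(T)=0$. Capacity may vary, for instance as vehicles connect and leave. The private *type* of MG $i$ is $(\xi_i,B_i)$.

Given increments $z(t)$ and possibly infinite bounds $l(t)\le h(t)$, a *schedule* starts at 0. In each slot it adds $z(t)$, buys or discards energy, and must end in $[l(t),h(t)]$. The *greedy* schedule buys or discards only what is needed to reach that interval. Its level is nondecreasing in the increments and in the bounds.

**Lemma 1.** The greedy schedule minimizes both cumulative purchases and cumulative discards at every time.

**Proof.** Let $Z,U,D$ be the cumulative increments, purchases and discards of a schedule, and use stars for the greedy one. Then
$$U^*(t)=\max\{U^*(t-1),\ l(t)-Z(t)+D^*(t-1)\}.$$
Every schedule has $U(t)\ge U(t-1)$ and $U(t)\ge l(t)-Z(t)+D(t-1)$. Symmetric relations hold for discards, and the claim follows by induction. ∎

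*3) Standalone Operation.* An MG operating alone uses the greedy schedule in $[0,B]$. Let $a$ be its *stored energy*, $s=B-a$ its *room*, and $y=\xi-\Delta a$. It discards the *surplus* $y^+$ and buys the *shortage* $y^-$. We identify its type with the nonnegative sequence
$$\theta(t)=(y^+(t),y^-(t),a(t),s(t)),\qquad y^+y^-=y^+s=y^-a=0,$$
where $a(T)=s(T)=0$. Every such sequence is a type, obtained by taking $\xi=y+\Delta a$ and $B=a+s$. Both conversions use only current and past data.

### B. Problem Formulation

*1) Individual Cost.* MG $i$ reports $\theta_i(t)$ in slot $t$. A *mechanism* chooses net deliveries $x_i(t)$ from the reports up to slot $t$, and charges payments $\pi_i$ at the end. The auctioneer buys $(\sum_ix_i(t))^+$ from the macrogrid.

Each MG honors its deliveries, buying and discarding privately as needed. If its battery level is $a+e$, it buys $(\Delta e-y-x)^+$ in each slot. Relative to standalone operation, its purchases therefore fall by
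$$\Gamma(\theta,x)=\max_{-a\le e\le s}\ \sum_t\min\{y^-(t),\ y^+(t)+x(t)-\Delta e(t)\}.\tag{1}$$
By Lemma 1 the greedy schedule attains this maximum. From now on $e_i$ denotes that maximizer, which depends only on current and past data. The utility of MG $i$ is $r_i=\Gamma(\theta_i,x_i)-\pi_i$.

*2) Social Welfare.* The total saving is
$$\mathrm{Sav}=\sum_i\Gamma(\theta_i,x_i)-\sum_t\Big(\sum_ix_i(t)\Big)^+ .$$
Let $Y_+,Y_-,a_N,s_N$ be the sums of $y_i^+,y_i^-,a_i,s_i$ over all MGs, and put
$$F(E)=\sum_t\min\{Y_-(t),\ Y_+(t)-\Delta E(t)\}.$$
Since the positive part is subadditive, $\mathrm{Sav}\le F(\sum_ie_i)$. The optimal *gain from trade* is
$$G=\max_{-a_N\le E\le s_N}F(E).$$
A planner attains $G$ by running all batteries as one greedy battery.

Let $S$ be any set of slots. Choosing the second term of each minimum on $S$ and the first term elsewhere gives the cut bound
$$F(E)\le\sum_{t\in S}Y_+(t)+\sum_{t\notin S}Y_-(t)+\sum_{t\notin S,\,t+1\in S}E(t)-\sum_{t\in S,\,t+1\notin S}E(t),\tag{2}$$
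where $E(0)=E(T)=0$.

*3) Auction Requirements.* Each of the following properties is required for all types and all reports of the other MGs.

- *Individually rational (IR):* a truthful MG has $r_i\ge0$.
- *Budget balanced (BB):* the payments cover the auctioneer's purchases. Equivalently, the deficit $\sum_ir_i-\mathrm{Sav}$ is at most zero.
- *Withholding-proof:* no report $\theta_i'\le\theta_i$, compared componentwise, raises utility.
- *Truthful without fabrication:* no report with $y_i'^+\le y_i^+$ and $y_i'^-\le y_i^-$ raises utility. The battery entries of the report are unrestricted.
- *Truthful:* no report raises utility.

The last three properties are listed in increasing strength. A *lottery* is a random choice of mechanism, and it has a property if each of its outcomes does. It *secures* the fraction $\rho$ if $\mathbb E[\mathrm{Sav}]\ge\rho G$ for every truthfully reported profile.

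*4) Discussion of the System Model.* A manipulating MG may know the future and the outcome of the lottery. Unlike [1], we allow traded energy to be stored, and we omit price variation, rate limits and deferrable loads.

The model has a symmetry that exchanges energy with free space. The *mirror* of a type is $\bar\theta=(y^-,y^+,s,a)$, whose net generation is $\bar\xi=\Delta B-\xi$. Substituting $-e$ in (1) and using $\sum_t\Delta e(t)=0$ gives
$$\Gamma(\theta,x)=\Gamma(\bar\theta,-x)+\sum_tx(t).$$
Likewise, $F(E)$ is unchanged when the types are mirrored and $E$ is negated. Define the mirror of a mechanism $(x^\circ,\pi^\circ)$ by
$$x_i(\theta)=-x_i^\circ(\bar\theta),\qquad \pi_i(\theta)=\pi_i^\circ(\bar\theta)+\sum_tx_i(t).\tag{3}$$
It has the same utilities, saving and deficit as the original has on the mirrored types and reports.

## IV. Algorithm

Part A defines the one-coin mechanism. Part B proves its guarantee and its optimality. Part C treats arbitrary misreports.

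### A. The Store-or-Lend Mechanism

In *store mode* the auctioneer collects all surpluses, serves shortages for free in index order, and keeps the remainder in the reported room. Starting from $E(0)=0$, set
$$E(t)=\min\{(E(t-1)+Y_+(t)-Y_-(t))^+,\ s_N(t)\},$$
$$c_i(t)=\min\{y_i^-(t),\ (E(t-1)+q_i(t))^+\},\qquad q_i=\sum_{l\ne i}y_l^+-\sum_{l<i}y_l^- .$$
Split $E(t)$ into holdings $k_i(t)\in[0,s_i(t)]$ in proportion to room. Deliver $x_i=\Delta k_i-y_i^++c_i$ and charge nothing.

*Lend mode* is the mirror (3) of store mode. It covers shortages from stored energy and refills the batteries from later surpluses when it can.

The mechanism flips one fair coin before the first slot and keeps the chosen mode throughout.

### B. Algorithm Analysis

**Theorem 1.** For every $n$ and $T$, Store-or-Lend is IR, has zero deficit, is truthful without fabrication, and secures the fraction $1/2$.

**Proof.** *Budget and saving.* In store mode, $\sum_ic_i=\min\{Y_-,E(t-1)+Y_+\}$. Hence $\sum_ix_i\le0$, and the auctioneer never buys. Taking $e=k_i$ in (1) gives $r_i\ge\sum_tc_i(t)\ge0$.

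The path $E$ is greedy in $[0,s_N]$. By Lemma 1, store mode saves at least the maximum of $F$ over paths in $[0,s_N]$. By symmetry, lend mode is IR, has zero deficit, and saves at least the maximum of $F$ over paths in $[-a_N,0]$.

Let $H$ attain $G$. The increments of $H^+$ and $-H^-$ have the same sign and sum to $\Delta H$. The function $\varphi(z)=\min\{Y_-,Y_+-z\}$ is concave with $\varphi(0)\ge0$, so it is subadditive on arguments of the same sign. Thus $G\le F(H^+)+F(-H^-)$, and the two modes together save at least $G$.

*Incentives.* By symmetry it suffices to treat store mode and a report with $y'^-\le y^-$. Drop the index $i$, use primes for the manipulated run, and let $z=\sum_{l\ne i}y_l$. Let $e$ maximize (1) for the true type and the deliveries $x'$. Let $\Phi(t)$ be the corresponding partial sum in (1), and put
$$\Psi=\Phi+e-k',\qquad C(t)=\sum_{\tau\le t}c(\tau).$$
From (1),
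$$\Delta\Phi\le y^-,\qquad \Delta\Psi\le y^+-y'^++c'.\tag{4}$$
Write $\tilde E(t)=(E(t-1)+y+z)^+$. Since $q\ge z$, checking the two signs of $y$ gives
$$c+\tilde E(t)=\max\{c,\ E(t-1)+z+y^+\},\tag{5}$$
and the same identity holds with primes.

We prove by induction on $t$ that
$$\Psi\le C,\qquad\Phi\le C,\qquad\Psi+E'\le C+E .$$
All three hold at time 0.

If $y^+(t)>0$, then $e(t)\le s(t)=0$, so $\Psi(t)\le\Phi(t)\le\Phi(t-1)\le C(t)$. Otherwise, (4) and the induction hypothesis give
$$\Psi(t)\le\Psi(t-1)+\min\{y^-,(E'(t-1)+q)^+\}\le C(t-1)+c(t).$$
This proves the first inequality. Using it with (4) and (5),
$$\Psi(t)+E'(t)\le\max\{\Psi(t),\ \Psi(t-1)+E'(t-1)+z+y^+\}\le C(t)+\tilde E(t).\tag{6}$$

If $c(t)=y^-(t)$, the second inequality follows from (4). Otherwise $\tilde E(t)=0$ and $a(t)=0$. Then $e(t)\ge0$, so $\Phi(t)\le\Psi(t)+E'(t)\le C(t)$ by (6).

Finally, $\Psi+E'=\Phi+e+\sum_{l\ne i}k_l'\le C+s_N$ at time $t$. Together with (6), this is the third inequality.

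The manipulation earns $\Phi(T)\le C(T)$, while truthful reporting earns at least $C(T)$. ∎

It may seem wasteful never to use both modes together. The obstacle is that a buyer can pose as a keeper of energy while a seller poses as a lender. One transfer then creates two claims, and a further loan can leave the auctioneer unable to honor them. The next theorem shows that no mechanism avoids this conflict.

**Theorem 2.** Let $n\ge2$, and consider mechanisms that are IR, BB and withholding-proof on all types.

1. If $T\ge8$, no deterministic mechanism secures a positive fraction.
2. If $T\ge K^2(K+2)$ for an integer $K\ge2$, no lottery secures more than $\frac12(1+1/K)^2$.

Hence, with Theorem 1, the best fraction tends to $1/2$ as $T\to\infty$.

The proof uses three lemmas. Throughout, MGs $3,\dots,n$ have the zero type.

**Lemma 2.** Fix the other reports in a withholding-proof mechanism, and let $r(\theta)$ be the utility of a truthful MG of type $\theta$. Suppose its path satisfies $e\ge\lambda>0$ on $[t,t')$. Let a type $\hat\theta\ge\theta$ have at least $\lambda$ more shortage at $t$ and at least $\lambda$ more surplus at $t'$. Then $r(\hat\theta)\ge r(\theta)+\lambda$. The same holds if $e\le-\lambda$ on $[t,t')$, with shortage and surplus exchanged.

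**Proof.** Type $\hat\theta$ can report $\theta$ and use the path $e-\lambda\mathbf 1_{[t,t')}$ in (1). The summand at $t$ rises by at least $\lambda$, and no summand falls. In the second case it uses $e+\lambda\mathbf 1_{[t,t')}$, and the summand at $t'$ rises by at least $\lambda$. ∎

*Histories.* Fix $\delta\in(0,1)$ and integers $K,L\ge2$ with $T\ge(K+2)L$. For $p=(p_0,\dots,p_{K+1})\in\{1,\dots,L\}^{K+2}$, define times, sizes and windows by
$$t_j=jL+p_j,\qquad m_j=\delta^{2(jL+p_0)},\qquad I_j=[t_j,t_{j+1}).$$
The history $h^1(p)$ is a type for MG 1 with one *event* at each of $t_1,\dots,t_K$.

- For odd $j$, it has surplus $m_j$ at $t_j$. Its stored energy is 1 on $I_j$, except in the last slot of $I_j$, where it is $\delta^2m_j$.
- For even $j$, it has shortage $m_j$ at $t_j$. Its room is 1 on $I_j$, except in the last slot of $I_j$, where it is $\delta^2m_j$.

All other entries are zero. The history $h^2(p)$ for MG 2 is the mirror of $h^1(p)$.

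*Probes.* Probe $j$ against a history $h$ is a type for the other MG. It has room $m_j$ on $I_j$ if event $j$ of $h$ is a surplus, and stored energy $m_j$ on $I_j$ if that event is a shortage. All its other entries are zero.

Suppose $h$ and the probe are reported truthfully. The probe is *used* if the probing MG has $e\ge\delta m_j$ throughout $I_j$ in the first case, or $e\le-\delta m_j$ throughout $I_j$ in the second. Whether it is used depends only on the reports before $t_{j+1}$.

**Lemma 3.** If a lottery secures $\rho\ge0$, each probe is used with probability at least $\rho-\delta$.

**Proof.** By symmetry assume event $j$ is a surplus. Replace $h$ from $t_{j+1}$ onward by a single shortage $m_j$ at $t_{j+1}$. Holding $m_j$ in the probe's battery over $I_j$ shows that $G\ge m_j$.

Let $S_0$ be the set of slots $t\le t_j$ for which the first event of $h$ at or after $t$ is a shortage. It contains all earlier shortages of $h$ and none of its surpluses. Each interval of $S_0$ starts at slot 1 or just after a surplus slot, in which $h$ has no room. Each ends at a shortage slot, in which $h$ has no stored energy.

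For $\tau\in I_j$, apply (2) with $S=S_0\cup(\tau,T]$. Since $h$ has no room on $I_j$, this gives $\mathrm{Sav}\le E(\tau)\le e(\tau)$, where $e$ is the probe's path. So $\mathrm{Sav}\le m_j$ always, and $\mathrm{Sav}<\delta m_j$ if the probe is not used. Comparing with $\mathbb E[\mathrm{Sav}]\ge\rho m_j$ proves the claim. ∎

**Lemma 4.** Let $1\le j<K$. Let $p'$ be obtained from $p$ by adding the same positive integer to every coordinate except $p_j$. Let $h$ be one MG's history for $p$, and let $h'$ be the other MG's history for $p'$. An IR, BB, withholding-proof mechanism cannot use all three of the following: probe $j$ against $h$, probe $j+1$ against $h$, and probe $j$ against $h'$.

**Proof.** Suppose it does. By mirroring and relabeling, assume $h$ belongs to MG 1 and its event $j$ is a surplus. Unprimed times and windows refer to $p$. Put
$$M=m_j(p),\qquad\mu=m_j(p'),\qquad\varepsilon=m_{j+1}(p).$$
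Then $\mu\le\delta^2M$ and $\varepsilon\le\delta^2\mu$. Also $t_j'=t_j$ and $t_{j+1}'>t_{j+1}$. Let $\theta_1$ equal $h$ before $t_{j+2}$ and be zero from then on.

*The utility of MG 2.* Fix the report $\theta_1$. Probe $j+1$ against $h$ has nonnegative utility and satisfies $e\le-\delta\varepsilon$ on $I_{j+1}$. Add to this probe a surplus $\delta\varepsilon$ at $t_{j+1}$, a shortage $\delta\varepsilon$ at $t_{j+2}$, and room $M$ on $I_j$. By Lemma 2, the resulting type $\eta$ has utility at least $\delta\varepsilon$.

Before $t_{j+1}$, the type $\eta$ coincides with probe $j$ against $h$. Its path therefore satisfies $e\ge\delta M\ge\mu$ on $I_j$. Let $\theta_2$ equal $h'$ before $t_{j+1}$ and equal $\eta$ from then on, with an extra surplus $\mu$ at $t_{j+1}$. The history $h'$ has shortage $\mu$ at $t_j$, and it has room $1\ge M$ on all of $I_j$ because its own window ends later. Lemma 2 gives
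$$r_2\ge\mu+\delta\varepsilon\quad\text{at }(\theta_1,\theta_2).$$

*The utility of MG 1.* Fix the report $\theta_2$, and consider the type with stored energy $\mu$ on $I_j$ and nothing else. Before $t_{j+1}$, these reports coincide with $h'$ and probe $j$ against $h'$. So this type has $e\le-\delta\mu\le-\varepsilon$ on $I_j$, and its utility is nonnegative.

The type $\theta_1$ has stored energy at least $\delta^2M\ge\mu$ on $I_j$, surplus $M\ge\varepsilon$ at $t_j$, and shortage $\varepsilon$ at $t_{j+1}$. Lemma 2 gives
$$r_1\ge\varepsilon\quad\text{at }(\theta_1,\theta_2).$$

*The available saving.* Apply (2) to $(\theta_1,\theta_2)$ with $S=S_0\cup[t_{j+2},T]$, where $S_0$ is defined from $h$ as in Lemma 3.

For $l<j$, event $l$ of $h'$ lies in $(t_l,t_{l+1})$ and has the same kind as event $l+1$ of $h$. Thus, before $t_j$, all shortages of both MGs lie in $S$ and all surpluses lie outside it. At $t_l$, the history $h'$ is either still zero or in its window $l-1$, whose event has the same kind as event $l$ of $h$. So neither MG has room at an earlier surplus of $h$, and neither has stored energy at an earlier shortage of $h$. The slots before $t_j$ therefore contribute at most zero to (2).

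The remaining terms are the shortage $\mu$ at $t_j$, the shortage $\varepsilon$ at $t_{j+1}$, and $E(t_{j+2}-1)\le\delta^2\varepsilon$. Hence
$$\mathrm{Sav}\le\mu+\varepsilon+\delta^2\varepsilon<\mu+\varepsilon+\delta\varepsilon\le r_1+r_2 .$$
The other MGs have nonnegative utility, so this contradicts BB. ∎

**Proof of Theorem 2.** For part 1, suppose a deterministic mechanism secures $\rho>0$. Take $K=L=2$ and $\delta<\rho$. By Lemma 3 every probe is used. This contradicts Lemma 4 with $j=1$, $p=(1,1,1,1)$ and $p'=(2,1,2,2)$.

For part 2, take $L=K^2$ and fix an outcome of the lottery. Let $N_j(p)\in\{0,1,2\}$ count how many of the $j$-th probes against $h^1(p)$ and $h^2(p)$ are used. For $j<K$, call $p$ *exceptional at $j$* if $N_j(p)=2$ and $N_{j+1}(p)>0$.

Partition the grid into lines along which all coordinates except $p_j$ increase together. By Lemma 4, no point after an exceptional point on its line has $N_j=2$. So each line contains at most one exceptional point. The last point of a line has one of its $K+1$ moving coordinates equal to $L$, so there are at most $(K+1)L^{K+1}$ lines. Thus at most a fraction $(K+1)/L$ of the grid is exceptional at $j$.

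For fixed $p$, every value $N_j=2$ is followed by $N_{j+1}=0$, unless $j=K$ or $p$ is exceptional at $j$. Hence $\sum_jN_j(p)$ is at most $K+1$ plus the number of exceptional indices. Averaging over $p$ and the lottery, and applying Lemma 3, gives
$$2K(\rho-\delta)\le K+1+\frac{K(K+1)}{L}=\frac{(K+1)^2}{K}.$$
Letting $\delta\to0$ completes the proof. ∎

### C. Auctions with Arbitrary Misreports

Theorem 2 applies in particular to truthful mechanisms. For two MGs it is tight against a single-battery benchmark. Let $G_i$ be the maximum of $F(E)$ over $-a_i\le E\le s_i$.

**Theorem 3.** For $n=2$, a fair lottery over two truthful, IR mechanisms with zero deficit has expected saving $(G_1+G_2)/2\ge\frac12\max\{G_1,G_2\}$. Both bounds of Theorem 2 remain valid with $\max\{G_1,G_2\}$ in place of $G$.

**Proof.** Choose $i$ at random and let $l$ be the other MG. Set $x_i=y_l=-x_l$, and let $l$ pay $\sum_ty_l^-(t)$ to $i$.

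The report of $i$ is ignored. By (1), its utility and the total saving both equal $G_i\ge0$. MG $l$ pays $\sum_tx_l^+(t)$ under any report. This is at least $\Gamma(\theta_l,x_l)$, with equality when it reports truthfully.

For the bounds, Lemma 3 applies the guarantee only to profiles in which the probe's battery alone gains $m_j$. ∎

We now return to general $n$ and allow a subsidy. Suppose that each $\xi_i(t)$ and each $B_i(t)$, true or reported, lies in a public interval of width $R$. The intervals may depend on $i$ and $t$, so loads and batteries can be arbitrarily large. Each $\bar\xi_i(t)=\Delta B_i(t)-\xi_i(t)$ then lies in a public interval of width $3R$.

The *account mechanism* has three steps.

1. Run the greedy pool $P$ with increments $\Xi=\sum_i\xi_i$ and capacity $B_N=\sum_iB_i$. Split $P$ into levels $b_i\in[0,B_i]$ in proportion to capacity, and deliver $x_i=\Delta b_i-\xi_i$.
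2. For each $i$, rerun the pool with $\xi_i$ and $B_i$ replaced by the upper ends of their intervals. A slot is *due* for $i$ if this pool is at zero, and slot $T$ is always due. A slot is *full* for $i$ if the same construction, applied to the mirrored increments $\bar\xi_l$, is at zero.
3. Keep a greedy account $o_i$ with increments $\xi_i$. Its only bounds are $o_i\ge0$ in due slots and $o_i\le B_i$ in full slots. Charge MG $i$ the total purchases of this account.

**Theorem 4.** Under the interval assumption, the following hold for every $n\ge2$.

1. The account mechanism is truthful and IR, and $\mathrm{Sav}=G$ on every input.
2. Its deficit is at most $6RT$.
3. If the $\Xi(t)$ are i.i.d. with variance $\sigma^2$, and $B_N>0$ is constant for $0<t<T$, its expected deficit per slot is also at most $\sigma^2/(2B_N)+O(1/T)$.
4. For the intervals $\xi_i(t)\in[-R/2,R/2]$ and $B_i(t)\in[0,R]$, every truthful IR mechanism with $\mathrm{Sav}=G$ on all inputs has deficit at least $\frac R4\lfloor\frac{T-1}2\rfloor$ on some input.

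**Proof.** Let $u$ and $w$ be the purchases and discards of $P$. Then $B_N-P$ is the greedy level for the mirrored increments, and its purchases are $w$.

1) The auctioneer buys exactly $u$, and truthful MGs buy nothing privately, so $\mathrm{Sav}=G$. The standalone schedule satisfies the bounds of the account, so Lemma 1 gives IR.

The due and full slots of MG $i$ do not depend on its report. Greedy levels are monotone, so any report $(\xi',B')$ leads to $b'=0$ in due slots and $b'=B'$ in full slots. Let $o'$ be the resulting account and $\tilde b$ the MG's actual battery level.

The path $o'+\tilde b-b'$ is a schedule for the true increments $\xi$. Its purchases are those of $o'$ plus the MG's private purchases. It is nonnegative in due slots and at most $B$ in full slots. By Lemma 1, the MG spends at least its truthful payment.

2) Let $\hat P$ be greedy with increments $\Xi+R$ and capacity $B_N+R$, and let $\hat u$ be its purchases. It dominates $P$ and every pool used to define due slots. So $\hat u\le u$, and a slot with $\hat u>0$ is due for everyone. Call such a slot *red*.

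The path $(\hat P-R)^+$ is feasible for the true pool and needs at most $\hat u+2R$ purchases in each slot. By Lemma 1,
$$\sum_t\hat u\ge\sum_tu-2RT.$$
The mirrored argument, with increments raised by $3R$, gives $0\le\hat w\le w$ with $\sum_t(w-\hat w)\le4RT$. A slot with $\hat w>0$ is full for everyone. Call it *blue*. No slot has both colors, since $uw=0$.

Let $S$ be the set of slots $t$ for which the first colored slot at or after $t$ exists and is red. In each maximal interval $(t,t']$ of $S$, the slot $t'$ is red and $t$ is blue or zero. So $D=\sum_io_i-P$ satisfies $D(t)\le0\le D(t')$. If $\alpha$ denotes the total account purchases in a slot, then $\Delta D\le\alpha-u+w$. The set $S$ contains every red slot and no blue slot, so
$$\sum_i\pi_i\ge\sum_{t\in S}(u-w)\ge\sum_t\hat u-\sum_t(w-\hat w)\ge\sum_tu-6RT .$$

3) Payments are nonnegative. Since slot $T$ is due, we also have $\sum_i\pi_i\ge-\sum_t\Xi=\sum_t(u-w)$. Hence the deficit is at most $\min\{\sum_tu,\sum_tw\}$.

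Let $P^\circ,u^\circ,w^\circ$ describe the greedy pool for $X=\Xi-\mathbb E\,\Xi$. Then $u\le u^\circ$ if $\mathbb E\,\Xi\ge0$, and $w\le w^\circ$ otherwise. For $t<T$,
$$\big(P^\circ(t-1)+X(t)-\tfrac{B_N}2\big)^2\ge\big(P^\circ(t)-\tfrac{B_N}2\big)^2+B_N\big(u^\circ(t)+w^\circ(t)\big).$$
Take expectations and sum. The last slot contributes $O(1)$, so $\mathbb E\sum_t(u^\circ+w^\circ)\le T\sigma^2/B_N+O(1)$. The pool starts and ends empty, so $\mathbb E\sum_tu^\circ=\mathbb E\sum_tw^\circ$, and the claim follows.

4) Let $\lambda=R/4$ and $m=\lfloor(T-1)/2\rfloor$, and give MGs $3,\dots,n$ the zero type. Suppose one MG has no battery and has surplus at least $\lambda$ in a slot $t<T$. Suppose the other reports zero before $t$ and only room $\lambda$ in slot $t$. Efficiency forces its path to have $e(t)=\lambda$, because the only later event might be a shortage $\lambda$ at $t+1$.

Now take a battery-free type $\theta$ for the second MG that is zero through slot $t$. Adding room $\lambda$ at $t$ does not lower its utility, since the enlarged type can report $\theta$. Consider instead the type obtained from $\theta$ by adding shortage $\lambda$ at $t$ and surplus $\lambda$ at $t+1$, assuming $\theta$ has no shortage at $t+1$. It can report the enlarged type and use $e(t)=0$ in (1). Its truthful utility is therefore at least $r(\theta)+\lambda$. The mirrored statement holds when the first MG has a shortage of at least $\lambda$.

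Let MG 2 be battery-free, with $y_2(t)=(-1)^t\lambda$ for $t\le2m$ and $y_2(t)=0$ later. Starting from the zero type, apply the step above to MG 1 for $t=2m,2m-1,\dots,1$. The result is the battery-free type
$$y_1=(\lambda,-2\lambda,2\lambda,\dots,-2\lambda,\lambda)$$
on slots $1,\dots,2m+1$, and it has $r_1\ge2m\lambda$.

Against $y_1$, apply the step to MG 2 for $t=2m-1,2m-3,\dots,1$, again starting from zero. This produces exactly $y_2$, so $r_2\ge m\lambda$. All the types used lie in the given intervals. Since $G=2m\lambda$ at $(y_1,y_2)$, the deficit is at least $m\lambda$. ∎

A flat fee of $6R/n$ per MG per slot removes the deficit of the account mechanism. The market is then truthful, exactly efficient and budget balanced, and it is individually rational up to that fee.

## V. Numerical Examples

Take $T=3$. MG 1 has no battery and $\xi_1=(-1,2,-1)$. MG 2 has $\xi_2=(1,0,-1)$ and $B_2=(2,2,0)$. Alone they buy 2 units and together they buy none, so $G=2$. Store mode carries one unit from slot 2 to slot 3. Lend mode lends one unit in slot 1 and recovers it in slot 2. Each mode saves exactly $G/2$.

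Next take two battery-free MGs with $\xi_1=(1,-2,1)$ and $\xi_2=(-1,1,0)$. This is the instance in Theorem 4(4) with $R=4$. One unit must be bought in slot 2, yet an efficient, truthful, IR mechanism can pass its cost to neither MG. The mere possibility that they own batteries forces the subsidy.

## VI. Conclusion

Under a flat tariff with ideal batteries of private, time-varying capacity, an IR and BB real-time market that resists withholding can secure exactly half of the gain from trade over long horizons. It needs randomness to secure any positive fraction. When the private data lie in public intervals, full efficiency and full truthfulness can be bought with a subsidy that does not grow with the number of MGs.

The main open question is whether a truthful, IR and BB lottery can secure a positive fraction of the full gain when shortages and surpluses can be fabricated. Varying prices, storage losses and the exact fraction for constant capacities also remain open.

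## References

[1] Z. Qiao, B. Yang, Q. Xu, F. Xiong, C. Chen, X. Guan and B. Chen, "Energy trading between microgrids: Individual cost minimization and social welfare maximization," arXiv:1702.02748, 2017.

[2] S. Lakshminarayana, T. Q. S. Quek and H. V. Poor, "Cooperation and storage tradeoffs in power-grids with renewable energy resources," arXiv:1407.7889, 2014.

[3] V. Deulkar and J. Nair, "Pareto-optimal energy sharing between battery-equipped renewable generators," arXiv:2005.09222, 2020.

[4] A. S. Alahmed and L. Tong, "Dynamic net metering for energy communities," arXiv:2306.13677, 2023.

[5] L. Gao, F. Hou and J. Huang, "Providing long-term participation incentive in participatory sensing," arXiv:1501.02480, 2015.

[6] C. P. Mediwaththe, M. Shaw, S. Halgamuge, D. B. Smith and P. Scott, "An incentive-compatible energy trading framework for neighborhood area networks with shared energy storage," arXiv:2008.10384, 2020.

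[7] M. Fabi, V. Nadkarni, L. Leone and M. X. V. Ferreira, "Automated market making for energy sharing," arXiv:2512.24432.

[8] N. Eschenbaum and N. Greber, "Market power and platform design in decentralized electricity trading," arXiv:2603.19988, 2026.

[9] R. B. Myerson and M. A. Satterthwaite, "Efficient mechanisms for bilateral trading," *Journal of Economic Theory*, vol. 29, 1983.

[10] R. P. McAfee, "A dominant strategy double auction," *Journal of Economic Theory*, vol. 56, 1992.

[11] A. Postlewaite, "Manipulation via endowments," *Review of Economic Studies*, vol. 46, 1979.

[12] I. Ashlagi, F. Fischer, I. A. Kash and A. D. Procaccia, "Mix and match," *Proc. ACM EC*, 2010.

[13] Y. Deng, J. Mao, B. Sivan and K. Wang, "Approximately efficient bilateral trade," *Proc. ACM STOC*, 2022.

[14] T. Groves, "Incentives in teams," *Econometrica*, vol. 41, 1973.

[15] J. M. Harrison, *Brownian Motion and Stochastic Flow Systems*, Wiley, 1985.
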